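\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}{Lemma}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}

\title{Local differential privacy in survival analysis: protecting the covariates doubles the smoothness threshold for root-$n$ estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a marginal survival probability when censoring depends on a $p$-dimensional covariate and any chosen part of the record is protected by $\alpha$-local differential privacy, $\alpha\le1$. The failure and censoring hazards are H\"older in the covariate, with exponents $\beta_T,\beta_C>0$, and of bounded variation in time. The covariate density is only bounded above and away from zero. With $s=(\beta_T+\beta_C)/p$, we prove that the minimax squared error is $(n\alpha^2)^{-\min(1,s)+o(1)}$ whenever the covariate is protected. If it is public, the error is $n^{-\min(1,2s)+o(1)}$ for fixed $\alpha$, even when both the time and the failure indicator are protected. The optimal mechanism is sequentially interactive. Without interaction, a protected covariate rules out the parametric rate as soon as one of the two exponents is below $p/2$.
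\end{abstract}

\smallskip
\noindent{\bf Key Words:} survival analysis; local differential privacy; covariate-dependent censoring; minimax rates; multilevel methods.

\section{Introduction}

A right-censored record has three parts: an observation time $Y$, a failure indicator $\delta$ and a covariate vector $X$. Each of them may be sensitive. The covariates are often what identifies a patient, yet they cannot be discarded, even if the only target is the proportion of the population that survives a given date. When drop-out depends on prognosis, the Kaplan--Meier estimator is biased and one has to adjust for $X$. The designer of a private survival database therefore needs to know what it costs to protect each part of the record.

In the local model of privacy, individuals randomize their own records $O_i=(Y_i,\delta_i,X_i)$. Let $S\subset\{Y,\delta,X\}$ list the protected components, the others being public. Individual $i$ publishes $Z_i$, drawn from a kernel $Q_i$ such that
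\begin{equation}\label{eq:ldp}
Q_i(E\mid o,z_1,\dots,z_{i-1})\le e^\alpha\,Q_i(E\mid o',z_1,\dots,z_{i-1})
\end{equation}
for all events $E$, all earlier outputs and all records $o,o'$ that differ only in $S$. Such a mechanism is called sequentially interactive \cite{DJW18}. It is non-interactive if the kernels ignore the earlier outputs. We write $N=n\alpha^2$.

Eg\'ea and Escobar-Bach \cite{EE23} took $S=\{\delta\}$ and studied the minimax rate for the conditional cumulative hazard under H\"older conditions. They left the rest of the record public, partly because randomizing it could break the independent censoring structure. Xiong, Chen and Fan \cite{XCF26} perturb both $Y$ and $\delta$ and recover the survival function by deconvolution, without covariate adjustment. Hung and Yu \cite{HY25} treat cumulative hazards and the Cox model under federated privacy.

Without privacy, nonparametric covariate adjustment has been studied in depth for the mean of a response missing at random. There the parametric rate requires the two smoothness indices to sum to at least $p/2$ \cite{RTLV09}, and above this threshold no smoothness of the covariate density is needed \cite{LMNR17,NR18}. Kormos and van der Vaart \cite{KV26} carry rate-double-robust inference over to local privacy. Arguments of that type bound the remainder by a product of two estimation errors. At the usual locally private rate $N^{-\beta/(2\beta+2p)}$ for a $\beta$-smooth function (see \cite{DJW18} for $p=1$), this product is $O(N^{-1/2})$ only when $\beta_T\beta_C\ge p^2$. The closest minimax result that we know is due to Butucea, Rohde and Steinberger \cite{BRS23}. For the integrated square of a univariate density, they showed that privacy moves the smoothness threshold from $1/4$ to $1/2$ with interaction and to $3/4$ without. The survival functional differs in that it divides by an unknown at-risk density, which may be rough, at a continuum of times.

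In this paper, we determine the minimax exponent for a marginal survival probability for all eight choices of $S$. We assume that $\alpha\le1$, that the two conditional hazards are $\beta_T$- and $\beta_C$-H\"older in $x\in[0,1]^p$ and of bounded variation in time, and that the density of $X$ is bounded above and away from zero. The exponent then depends on $S$ only through whether it contains $X$.
\begin{center}
\begin{tabular}{l|c|c}
 & minimax squared error & threshold for $\beta_T+\beta_C$\\ \hline
$X$ public, $\alpha$ fixed & $n^{-\min\{1,\,2(\beta_T+\beta_C)/p\}+o(1)}$ & $p/2$\\
$X$ protected & $N^{-\min\{1,\,(\beta_T+\beta_C)/p\}+o(1)}$ & $p$
\end{tabular}
\end{center}
Strictly above the thresholds the risk has exactly the parametric order. At and below them, our bounds differ by a sub-polynomial factor. We also show that, when $X$ is protected, a smooth hazard can compensate for one of smoothness below $p/2$ only if the mechanism is interactive.

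Our mechanism solves a linear balancing equation by repeated private queries, and then removes its own noise by solving the equation again on coarser and coarser spaces. It builds on censoring weights \cite{RR92}, self-consistency \cite{Efr67} and sieve balancing \cite{CYZ16}, and on two tools of numerical analysis, subspace correction \cite{Xu92} and sparse grids \cite{BG04}. The lower bound combines the perturbations of \cite{RTLV09} with moment matching \cite{LNS99} and an estimate for the Taylor coefficients of a private likelihood.

\section{Model}

\subsection{Notations and estimators}\label{sec:est}

Let $X$ have density $f$ on $[0,1]^p$. Given $X$, the survival time $T$ and the censoring time $C$ are positive and independent, with hazard rates $\lambda_T(t|x)$ and $\lambda_C(t|x)$ for $t\in[0,1]$. The records are $n$ independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=\ind_{\{T\le C\}}$. The date of interest is normalized to $1$, so the target is
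\[
\psi=\P(T>1)=\int f(x)\exp\Big(-\int_0^1\lambda_T(t|x)\,dt\Big)dx .
\]
The constants $M,\beta_T,\beta_C$ of Section \ref{sec:ass} are known. Unspecified constants, including those hidden in $\lesssim$ and $\asymp$, depend only on them and on $p$. Throughout, $0<\alpha\le1$ and $N$ exceeds such a constant. We set
\[
s_1=\max(\beta_T,\beta_C)/p,\qquad s_2=\min(\beta_T,\beta_C)/p,\qquad s=s_1+s_2 .
\]
Time runs forwards if the failure hazard is the smoother one, and backwards otherwise. The following notation covers both cases.
\begin{center}
\begin{tabular}{c|ccccc}
 & $I_t$ & $Y'$ & $\Delta$ & $a_t$ & $b_t$\\ \hline
$\beta_T\ge\beta_C$ & $\ind_{\{Y>t\}}$ & $Y$ & $\delta\ind_{\{Y\le1\}}$ & $\lambda_T(t|\cdot)$ & $\lambda_C(t|\cdot)$\\
$\beta_T<\beta_C$ & $\ind_{\{Y>1-t\}}$ & $1-Y$ & $-(1-\delta)\ind_{\{Y\le1\}}$ & $-\lambda_C(1-t|\cdot)$ & $-\lambda_T(1-t|\cdot)$
\end{tabular}
\end{center}
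Let $R_t(x)=f(x)\E[I_t|X=x]$. In both cases, conditional independence gives
\begin{equation}\label{eq:basic}
R_t=R_0\,e^{-\int_0^t(a+b)},\qquad \psi=\int R_0\,e^{-\int_0^1a}\,dx,\qquad
\E[\Delta\,w_{Y'}(X)]=\int\!\!\int_0^1a_tR_tw_t\,dt\,dx
\end{equation}
for every square integrable $w:(t,x)\mapsto w_t(x)$. Terms with $\Delta=0$ are read as zero. Define
\begin{gather*}
\rho_t(w)=I_tw_t(X)+\Delta\,w_{Y'}(X)\ind_{\{Y'\le t\}}-I_0,\qquad
\Psi(w)=\E[I_0-\Delta\,w_{Y'}(X)],\\
(\A w)_t=R_tw_t+\int_0^ta_yR_yw_y\,dy .
\end{gather*}
Each individual can compute $\rho_t(w)$ from his or her own record, and
\begin{equation}\label{eq:resid}
f(x)\,\E[\rho_t(w)|X=x]=(\A w)_t(x)-R_0(x).
\end{equation}
By \eqref{eq:basic}, the function $w^*_t=\exp(\int_0^tb)$ satisfies $\A w^*=R_0$ and $\Psi(w^*)=\psi$. In the forward case $w^*$ is the inverse probability of remaining uncensored. In the backward case it is the survival probability imputed to a censored individual.

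We solve $\A w=R_0$ on finite-dimensional spaces. Put
\[
R_-=e^{-2M}/M,\qquad \theta=4M^2/R_-,\qquad \eta=R_-/(8M^2).
\]
Let $\mu$ be the probability on $[0,1]$ with density $\mu'(t)\propto e^{-2\theta t}$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$ refer to $L^2(\mu(dt)\,dx)$. For $m$ a power of two, $\U_m$ is the space of functions of $t$ that are constant on each of $m$ consecutive intervals of equal $\mu$-measure. The space $\V_\ell$ consists of the functions of $x$ that are polynomials of degree at most $\lceil ps_1\rceil$ on each of the $K_\ell=2^{p\ell}$ dyadic cubes of side $2^{-\ell}$.

There are two variants of the procedure, each with a finest level $L$, a number of cubes $K=K_L$ and a power of two $D\ge K$.
\begin{itemize}
\item In the \emph{full variant}, which protects the whole record, $K\asymp\sqrt N/(\log N)^{14}$ and $D\asymp\sqrt N$.
\item In the \emph{outcome variant}, which protects $(Y,\delta)$, $K=D\asymp N/(\log N)^{14}$.
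\end{itemize}
Thus $L\asymp\log N$. With $k$ the smallest power of two above $N$, set
\[
\W_\ell=\sum_{j=0}^\ell\U_{D/K_j}\otimes\V_j\quad(0\le\ell\le L),\qquad \W_{L+1}=\U_k\otimes\V_L .
\]
These spaces increase with $\ell$. We denote by $\Pi_\ell$ the orthogonal projection on $\W_\ell$.

The estimator starts from $w=0$ and performs the \emph{sweeps} $\ell=L+1,L,\dots,0$, in this order. Each sweep has $J=\lceil c_J\log N\rceil$ steps, with $c_J$ a large constant. Step $j$ of sweep $\ell$ uses
\[
m_{\ell,j}=\Big\lfloor\frac{n}{8(\ell+1)^2(J-j+1)^2}\Big\rfloor
\]
new individuals. Write $\bar w=w$ if $\|w\|_\infty\le B$ and $\bar w=0$ otherwise, where $B$ is a constant fixed in Section \ref{sec:bounded}. Each individual sends a private report, described in Section \ref{sec:ldp}, which is an element of $\W_\ell$ with mean $\Pi_\ell(\A\bar w-R_0)$. The update is
\begin{equation}\label{eq:update}
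w\leftarrow w-\eta\times(\text{average of the reports}).
\end{equation}
The sweeps use fewer than $n/2$ individuals. The remaining ones privately release $I_0-\Delta\,\bar w_{Y'}(X)$ for the final $w$. The estimator $\widehat\psi_n$ is the average of these releases, projected on $[0,1]$.

\subsection{Assumptions}\label{sec:ass}

Let $\|\cdot\|_\beta$ be the H\"older norm on $[0,1]^p$. It controls the derivatives up to order $\lceil\beta\rceil-1$, and the H\"older constants of exponent $\beta-\lceil\beta\rceil+1$ of those of highest order. Fix $M>1$ and $\beta_T,\beta_C>0$.
\begin{itemize}
\item $(\mathcal H.1)$: $1/M\le f\le M$.
\item $(\mathcal H.2)$: $\|\lambda_T(t|\cdot)\|_{\beta_T}\le M$ and $\|\lambda_C(t|\cdot)\|_{\beta_C}\le M$ for all $t\in[0,1]$.
\item $(\mathcal H.3)$: in these respective norms, the maps $t\mapsto\lambda_T(t|\cdot)$ and $t\mapsto\lambda_C(t|\cdot)$ have total variation at most $M$ on $[0,1]$.
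\end{itemize}
We call $\mathcal P$ the set of laws satisfying these conditions. The density $f$ need not be continuous, and the hazards may jump at unknown times. On $\mathcal P$ we have $R_-\le R_t\le M$ and $|a_t|\le M$.

\section{Local differential privacy}\label{sec:ldp}

Let $\mathcal Q_\alpha(S)$ be the set of mechanisms satisfying \eqref{eq:ldp}, with standard Borel output spaces. Kernels and estimators may use the public components of all records and a shared random seed. Condition on these, and let $Q^0$ be the law of $Z=(Z_1,\dots,Z_n)$ when every protected component is set to a reference value. By \eqref{eq:ldp}, the law of $Z$ given the records is
\begin{equation}\label{eq:factor}
\prod_{i=1}^nq_i(z,O_i)\,Q^0(dz),\qquad e^{-\alpha}\le q_i\le e^\alpha .
\end{equation}
Theorem \ref{th:lower} uses nothing else about the mechanism. It therefore also covers finite protocols that question individuals repeatedly under a total budget $\alpha$, since their transcripts factorize in the same way.

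All our releases use the Laplace mechanism. To publish a vector whose $\ell^1$ norm is at most $A$ for every record, one adds independent Laplace variables of scale $2A/\alpha$ to its coordinates. The last release of Section \ref{sec:est} has $A=1+B$. In the sweeps, every coordinate is attached to a cube. The full variant perturbs all coordinates. The outcome variant perturbs those of the cube containing $X$ and leaves the others at zero.

\medskip\noindent
\textbf{Sweeps $\ell\le L$}: let $(\phi_i)$ be an orthonormal basis of $\V_\ell$ obtained by rescaling one polynomial basis to each cube. The individual draws and publishes an independent time $U\sim\mu$, and releases the vector $(\rho_U(\bar w)\phi_i(X))_i$, for which $A\asymp\sqrt{K_\ell}$. If $(\zeta_i)$ is the noisy vector, the report is the element $\widehat r\in\W_\ell$ defined by
\[
\langle\widehat r,u\rangle=\sum_i\zeta_i\int u_U(x)\phi_i(x)\,dx,\qquad u\in\W_\ell .
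\]

\noindent
\textbf{Sweep $L+1$}: here we expand in the Haar system, as is done for range queries in \cite{CKS19}. With $(\phi_i)$ the basis of $\V_L$ and $\widetilde\rho$ the $L^2(\mu)$-projection of $\rho(\bar w)$ on $\U_k$, let
\[
F_t(x)=\widetilde\rho_t\sum_i\phi_i(X)\phi_i(x).
\]
To each cube we attach the public functions
\begin{equation}\label{eq:dict}
g_t(x)=e(t)\,H(t)\,K^{-1/2}\phi_i(x).
\end{equation}
Here $\phi_i$ belongs to the cube, and $H$ is the constant $1$ or a Haar function of $\U_k$ with values in $\{0,\pm1\}$. The factor $e(t)$ is either $1$ or $K^{1/2}\int\bar w_t\phi_{i'}\,dx$, with $\phi_{i'}$ in the same cube. The functions \eqref{eq:dict} are bounded by a constant, and $O(L)$ of them are non-zero at any given point.

Each $e$ lies in $\U_k$, so multiplication by $e$ commutes with the projection on $\U_k$. The projections of $t\mapsto I_t$ and $t\mapsto\ind_{\{Y'\le t\}}$ have $O(L)$ non-zero Haar coefficients, all bounded by $1$. Hence $F$ is an explicit combination of the functions \eqref{eq:dict} attached to the cube of $X$, with coefficients of $\ell^1$ norm at most $A\asymp KL$. The individual releases these coefficients, and the report $\widehat r$ is the corresponding noisy combination.

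\begin{lem}\label{lem:privacy}
The full variant belongs to $\mathcal Q_\alpha(S)$ for every $S$, and the outcome variant does so when $X\notin S$. Given the previous steps, a report of sweep $\ell$ has mean $\Pi_\ell(\A\bar w-R_0)$.
\end{lem}

\section{Risk optimization}

We now bound from below and from above the quantity
\[
\Risk(S)=\inf_{Q\in\mathcal Q_\alpha(S)}\ \inf_{\widetilde\psi}\ \sup_{P\in\mathcal P}\ \E_{P,Q}\big[(\widetilde\psi-\psi)^2\big].
\]

\textbf{Minimax risk}: the first theorem allows interaction. Its first part applies even when all times and indicators are public.

\begin{theorem}\label{th:lower}
Let $0<\alpha\le1$. There is a constant $c$ such that the following hold for $N$ large enough.
\begin{enumerate}
\item[(i)] If $X\in S$, then $\Risk(S)\gtrsim\max\big(N^{-1},\,N^{-s}e^{-c\sqrt{\log N}}\big)$. If moreover $s\le1$, the minimax risk over the laws in $\mathcal P$ with $f\equiv1$ is $\gtrsim N^{-2s/(1+s)}$.
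\item[(ii)] For every $S$, $\Risk(S)\gtrsim\max\big(n^{-1},\,n^{-2s}e^{-c\sqrt{\log n}}\big)$.
\end{enumerate}
\end{theorem}

\noindent
When $X\in S$ and $s<1$, the parametric rate is thus out of reach even with a known covariate law. Part (ii) does not involve privacy, and its threshold $s=1/2$ is that of \cite{RTLV09}. We include it because it follows from the same prior and completes the comparison.

\begin{theorem}\label{th:nonint}
Let $0<\alpha\le1$, $X\in S$ and $N$ be large enough. The minimax risk over non-interactive mechanisms is $\gtrsim N^{-2s/(1+2s_1)}$, even with shared randomness and $f\equiv1$.
\end{theorem}

\noindent
This exponent is below $1$ exactly when $\min(\beta_T,\beta_C)<p/2$, however smooth the other hazard is.

\bigskip
\textbf{Estimator's risk}: the procedure of Section \ref{sec:est} attains the exponents of Theorem \ref{th:lower} for $\Risk(S)$ with $O(\log^2N)$ rounds, each individual answering once.

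\begin{theorem}\label{th:upper}
Let $0<\alpha\le1$ and $N$ be large enough. Uniformly over $\mathcal P$,
\begin{align*}
\text{in the full variant,}\qquad&\E(\widehat\psi_n-\psi)^2\lesssim
\begin{cases}N^{-1}&\text{if }s>1,\\ (\log N)^{28}N^{-s}&\text{if }s\le1;\end{cases}\\
\text{in the outcome variant,}\qquad&\E(\widehat\psi_n-\psi)^2\lesssim
\begin{cases}N^{-1}&\text{if }s>1/2,\\ (\log N)^{14}N^{-2s}&\text{if }s\le1/2.\end{cases}
\end{align*}
\end{theorem}

\noindent
The first sweep makes the bias of order $K^{-s}$. In the full variant, however, it only gives a variance bound of about $K/N\approx N^{-1/2}$. The later sweeps leave the mean essentially unchanged. Each of them cancels the part of the earlier noise that is visible at its own resolution, and adds less noise of its own. Theorems \ref{th:lower} and \ref{th:upper} together give the announced classification.

\begin{cor}
If $X\in S$, then $\Risk(S)=N^{-\min(1,s)+o(1)}$ as $N\to\infty$, uniformly in $\alpha\in(0,1]$, and $\Risk(S)\asymp N^{-1}$ when $s>1$. If $X\notin S$ and $\alpha\in(0,1]$ is fixed, then $\Risk(S)=n^{-\min(1,2s)+o(1)}$, and $\Risk(S)$ is of order $n^{-1}$ when $s>1/2$.
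\end{cor}

\noindent
We do not determine the sub-polynomial factors. In particular, the exact order at the two thresholds remains open. The logarithmic factors in the tuning were chosen for the proof and are not meant for moderate samples.

\section{Proof}

\noindent\textbf{Proof of Lemma \ref{lem:privacy}}: two admissible vectors are at $\ell^1$ distance at most $2A$, so the ratio of the Laplace densities is at most $e^\alpha$. When $X$ is fixed, they differ only in the coordinates of its cube. This proves the privacy claims. For $u\in\W_\ell$, the noiseless part of $\langle\widehat r,u\rangle$ is $\rho_U(\bar w)u_U(X)$ if $\ell\le L$, and $\int\rho_t(\bar w)u_t(X)\mu(dt)$ if $\ell=L+1$. By \eqref{eq:resid}, both have mean $\langle\A\bar w-R_0,u\rangle$.\hfill\qed

\subsection{Technical lemmas}

Lemma \ref{lem:approx} writes the error as a residual tested against a smooth function. Lemma \ref{lem:contract} describes the noiseless iteration and Lemma \ref{lem:noise} the noise. Lemma \ref{lem:taylor} is the information bound behind Theorem \ref{th:lower}.

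\begin{lem}\label{lem:approx}
Let $u^*_t=a_t\exp(-\int_t^1a)/\mu'(t)$ and $d_\ell=\dist(u^*,\W_\ell)$. Then
\begin{gather}
\Psi(w)-\psi=-\langle\A(w-w^*),u^*\rangle,\label{eq:dual}\\
d_\ell^2\lesssim K_\ell^{-2s_1}+\frac1D\sum_{j\le\ell}K_j^{1-2s_1}\qquad(0\le\ell\le L),\label{eq:dl}\\
d_{L+1}\lesssim K^{-s_1}+N^{-1/2},\qquad\dist(w^*,\W_{L+1})\lesssim K^{-s_2}+N^{-1/2},\label{eq:dtop}\\
\|u\|_\infty^2\lesssim LD\,\|u\|^2\qquad(u\in\W_L).\label{eq:inverse}
\end{gather}
\end{lem}

\begin{proof}
Put $E_t=\exp(-\int_t^1a)$, so that $\int_y^1a_tE_t\,dt=1-E_y$. By Fubini's theorem, for any square integrable $e$,
\[
\int_0^1a_tE_t(\A e)_t\,dt=\int_0^1a_yR_ye_y\,(E_y+1-E_y)\,dy .
\]
Integrating in $x$ with $e=w-w^*$ and using \eqref{eq:basic} gives \eqref{eq:dual}.

H\"older spaces are Banach algebras, up to an equivalent norm. Hence $t\mapsto u^*_t$ is bounded and of bounded variation in $\|\cdot\|_{ps_1}$, and so is $t\mapsto w^*_t$ in $\|\cdot\|_{ps_2}$. We use two facts. By Taylor's formula, the $L^2$ distance from a function $g(x)$ to $\V_j$ is $\lesssim K_j^{-\beta/p}\|g\|_\beta$. If a Hilbert-valued function of $t$ has total variation $V$, averaging it on the $m$ intervals of $\U_m$ causes a squared error of at most $V^2/m$. These facts give \eqref{eq:dtop}.

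The spaces $\U_{D/K_j}$ decrease with $j$. With $\V_{-1}=\{0\}$, we therefore have the orthogonal decomposition
\[
\W_\ell=\bigoplus_{j\le\ell}\U_{D/K_j}\otimes(\V_j\ominus\V_{j-1}).
\]
The component of $u^*_t$ in $\V_j\ominus\V_{j-1}$ has total variation $\lesssim K_j^{-s_1}$ in $L^2(dx)$. Averaging it in time thus costs $\lesssim K_j^{1-2s_1}/D$, which proves \eqref{eq:dl}. Finally, an element $u$ of the $j$-th summand is a polynomial of bounded degree on each of $D$ boxes of measure $1/D$, so $\|u\|_\infty^2\lesssim D\|u\|^2$. The Cauchy--Schwarz inequality over $j$ gives \eqref{eq:inverse}.
\end{proof}

A step of sweep $\ell$ acts on the error through the operator $\T_\ell=\Id-\eta\Pi_\ell\A$. We set $\varrho=1-\eta R_-/2$.

\begin{lem}\label{lem:contract}
For every $w$ there is a unique $\G_\ell w\in\W_\ell$ with $\Pi_\ell\A(w-\G_\ell w)=0$, and $\|w-\G_\ell w\|\lesssim\dist(w,\W_\ell)$. Moreover:
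\begin{enumerate}
\item[(a)] $\|\T_\ell w\|\le\varrho\|w\|$ for $w\in\W_\ell$.
\item[(b)] $\|\T_{L+1}^jw\|_\infty\lesssim\varrho^j\|w\|_\infty$ for $w\in\W_{L+1}$ and $j\ge0$.
\item[(c)] If $c_J$ is large enough, then $\varrho^J\le N^{-2}$, and the composition $\Gamma$ of the operators of any run of consecutive steps satisfies $\|\Gamma\|\lesssim1$. If the run begins with the whole of sweep $\ell$, then $\|\Gamma-(\Id-\G_\ell)\|\le N^{-2}$.
\end{enumerate}
\end{lem}

\begin{proof}
By Young's inequality, the integral part of $\A$ has norm at most $M^2/\theta=R_-/4$. Hence
\[
\langle\A w,w\rangle\ge\tfrac34R_-\|w\|^2,\qquad\|\A\|\le2M .
\]
It follows that $\G_\ell$ is a well-defined linear projection on $\W_\ell$ of norm at most $8M/(3R_-)$, which gives the first claim. For $w\in\W_\ell$,
\[
\|\T_\ell w\|^2\le\big(1-\tfrac32\eta R_-+4\eta^2M^2\big)\|w\|^2=(1-\eta R_-)\|w\|^2,
\]
and (a) follows.

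For (b), let $|w_t|$ be the maximum over the cubes of level $L$ of $(K\int_{\rm cube}w_t^2\,dx)^{1/2}$, and let $\|w\|_*=\sup_te^{-\theta t}|w_t|$. On $\W_{L+1}$ we have $\|\cdot\|_*\asymp\|\cdot\|_\infty$. On a given cube and time interval, multiplication by $R$ followed by $\Pi_{L+1}$ is a symmetric matrix with spectrum in $[R_-,M]$. If $t^+$ is the right end of the interval containing $t$, then
\[
|(\T_{L+1}w)_t|\le(1-\eta R_-)|w_t|+\eta M^2\int_0^{t^+}|w_y|\,dy
\le\Big(1-\eta R_-+\frac{\eta R_-}4e^{\theta(t^+-t)}\Big)e^{\theta t}\|w\|_* .
\]
Since $t^+-t\lesssim1/N$, the bracket is at most $\varrho$. Thus $\T_{L+1}$ contracts $\|\cdot\|_*$ by the factor $\varrho$.

For (c), note that $\T_{\ell'}$ fixes every element of the range of $\Id-\G_\ell$ when $\ell'\le\ell$, because the spaces are nested. In particular $\T_\ell^j=(\Id-\G_\ell)+\T_\ell^j\G_\ell$, which by (a) has norm at most a constant $c_1\ge1$. If $\Gamma=\Gamma'\T_\ell^J$, where $\Gamma'$ comes from later sweeps, then
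\[
\Gamma=(\Id-\G_\ell)+\Gamma'\T_\ell^J\G_\ell .
\]
The last term has norm $\lesssim c_1^{L+1}\varrho^J$, which is below $N^{-2}$ for large $c_J$. A general run either meets at most two sweeps, or consists of part of one sweep followed by a run of this form. In both cases its norm is bounded.
\end{proof}

For $\ell\le L$, put $v_\ell=K_\ell$ in the full variant and $v_\ell=1$ in the outcome variant. Put also $v_{L+1}=L^3v_L$. In both variants, $v_LD\lesssim N/L^{14}$.

\begin{lem}\label{lem:noise}
Let $\xi$ be the average of the reports at step $j$ of sweep $\ell$, minus its conditional mean. Let $u$ be deterministic. Given the previous steps,
\begin{equation}\label{eq:var}
\E\langle\xi,u\rangle^2\lesssim(\ell+1)^2(J-j+1)^2\,v_\ell\,\|u\|^2/N .
\end{equation}
If $\|u\|^2\lesssim LD$, then $|\langle\xi,u\rangle|\lesssim L^{-5/2}$ with probability at least $1-2N^{-10}$. For $\ell=L+1$, the same deviation bound holds for the value of $\xi$ at any fixed point.
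\end{lem}

\begin{proof}
We may assume $u\in\W_\ell$. Given the record and $U$, the variable $\langle\widehat r,u\rangle$ is a constant plus a linear combination of independent Laplace variables. Let $\omega^2$ be its conditional second moment. Let $E$ be $[0,1]^p$ in the full variant, and the cube of $X$ in the outcome variant.

For $\ell\le L$, the definition of the report gives
\[
\omega^2\lesssim\alpha^{-2}K_\ell\int_Eu_U(x)^2dx .
\]
For $\ell=L+1$, the functions \eqref{eq:dict} have squared norm $\lesssim1/K$ and overlap $O(L)$ times. Summing over those attached to cubes in $E$, we get $\sum_g\langle g,u\rangle^2\lesssim LK^{-1}\|u\ind_E\|^2$. Since also $\langle F,u\rangle^2\lesssim K\|u\ind_E\|^2$,
\[
\omega^2\lesssim\alpha^{-2}L^3K\|u\ind_E\|^2 .
\]
As $f\le M$, both cases give $\E\omega^2\lesssim\alpha^{-2}v_\ell\|u\|^2$, and \eqref{eq:var} follows. By \eqref{eq:inverse} and $K\le D$, both also give $\omega^2\lesssim\alpha^{-2}L^3v_LD\|u\|^2$. For $\|u\|^2\lesssim LD$ we obtain
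\begin{equation}\label{eq:omega}
\E\omega^2\lesssim\alpha^{-2}L^4v_LD,\qquad\omega\lesssim\alpha^{-1}L^2v_LD .
\end{equation}
For a point value in sweep $L+1$, the conditional second moment is $\lesssim\alpha^{-2}L^3K^2\ind_{\{x\in E\}}$, so \eqref{eq:omega} holds again.

The Laplace moment generating function shows that the conditional absolute moment of order $i$ is at most $i!(c\,\omega)^i$. We apply Bernstein's inequality \cite[Lemma 8]{BM98}: if $m$ i.i.d.\ variables have absolute moments at most $i!Vb^{i-2}/2$ for all $i\ge2$, their average deviates from its mean by more than $\sqrt{2Vy/m}+by/m$ with probability at most $2e^{-y}$. With $y=10\log N$, $m\gtrsim n/L^4$ and \eqref{eq:omega}, this deviation is
\[
\lesssim\sqrt{L^9v_LD/N}+L^7v_LD/N\lesssim L^{-5/2}.\qedhere
\]
\end{proof}

The next proof adapts Azuma's argument for multiplicative systems \cite{Azu67}.

\begin{lem}\label{lem:taylor}
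Let $X_1,\dots,X_n$ be independent, with densities $p_i+\vartheta_0g_{i0}+\vartheta_1g_{i1}+\vartheta_2g_{i2}$. Assume that $p_i$ is a density, $\int g_{il}=0$ and $\int|g_{il}|\le\epsilon_l$, with $\epsilon_l>0$. Given the $X_i$, let $Z$ have law $\prod_iq_i(z,X_i)Q^0(dz)$ with $e^{-\alpha}\le q_i\le e^\alpha$ and $\alpha\le1$. Then the likelihood ratio of $Z$ with respect to $\vartheta=0$ is a polynomial $\sum_{\mathbf j}c_{\mathbf j}(Z)\,\vartheta_0^{j_0}\vartheta_1^{j_1}\vartheta_2^{j_2}$, and
\[
\E_0|c_{\mathbf j}(Z)|\le\sqrt e\,\prod_{l=0}^2\big(12\sqrt N\,\epsilon_l\big)^{j_l}.
\]
\end{lem}

\begin{proof}
The ratio is $\prod_i(1+\tau_i)$, where
\[
\tau_i=\sum_l\vartheta_l\,\frac{\int q_i(Z,x)g_{il}(x)\,dx}{\int q_i(Z,x)p_i(x)\,dx}.
\]
Since $\int g_{il}=0$, each fraction is at most $e^\alpha\sinh(\alpha)\,\epsilon_l\le4\alpha\epsilon_l$ in absolute value. Take complex numbers $\vartheta_l$ with $|\vartheta_l|=(12\sqrt N\epsilon_l)^{-1}$. Then $|\tau_i|^2\le1/n$.

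We have $\int\prod_iq_i(z,x_i)Q^0(dz)=1$ for all $(x_1,\dots,x_n)$. Integrate this identity against $\sum_l\operatorname{Re}(\vartheta_l)g_{il}(x_i)$ for $i$ in a non-empty set $I$, and against $p_i(x_i)$ for $i\notin I$. This gives $\E_0\prod_{i\in I}\operatorname{Re}\tau_i=0$. Since $0\le|1+\tau_i|^2\le1+n^{-1}+2\operatorname{Re}\tau_i$, we get
\[
\E_0\prod_i|1+\tau_i|^2\le\E_0\prod_i\big(1+n^{-1}+2\operatorname{Re}\tau_i\big)=(1+n^{-1})^n\le e .
\]
Cauchy's formula on the product of the three circles, followed by the Cauchy--Schwarz inequality, concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Number the steps chronologically, and let $\xi_i$ be the centred noise of step $i$ as in Lemma \ref{lem:noise}. The $\xi_i$ are martingale differences. Define $\widetilde w^{(0)}=0$ and, when step $i$ belongs to sweep $\ell$,
\[
\widetilde w^{(i)}=\widetilde w^{(i-1)}-\eta\Pi_\ell(\A\widetilde w^{(i-1)}-R_0)-\eta\xi_i .
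\]
If $\|\widetilde w^{(i)}\|_\infty\le B$ for all $i$, then by induction this sequence coincides with the iterates \eqref{eq:update}. Let $\Gamma_{i',i}$ be the deterministic composition of the operators of steps $i'+1,\dots,i$. Since $R_0=\A w^*$,
\begin{equation}\label{eq:linear}
\widetilde w^{(i)}=(w^*-\Gamma_{0,i}w^*)-\eta\sum_{i'\le i}\Gamma_{i',i}\,\xi_{i'} .
\end{equation}
We first show that truncation rarely occurs, and then compute the risk from \eqref{eq:linear}.

\subsubsection{Boundedness of the iterates}\label{sec:bounded}

Let $\Gamma$ be the operator of a run of steps from the sweeps $\ell\le L$. Then $\Gamma-\Id$ has bounded norm and takes its values in $\W_L$. By \eqref{eq:inverse}, for every $(t,x)$ there is a deterministic $u$ such that
\begin{equation}\label{eq:point}
(\Gamma e)_t(x)=e_t(x)+\langle e,u\rangle\quad\text{for all }e\in\W_{L+1},\qquad\|u\|^2\lesssim LD .
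\end{equation}

\noindent\textbf{Part 1}: we bound the deterministic term of \eqref{eq:linear}. Let $w^\circ=\G_{L+1}w^*$. All step operators fix $w^*-w^\circ$, so this term equals $w^\circ-\Gamma_{0,i}w^\circ$. Moreover
\[
w^\circ=\eta\sum_{j\ge0}\T_{L+1}^j\Pi_{L+1}R_0,\qquad\|\Pi_{L+1}R_0\|_\infty\lesssim1 .
\]
By Lemma \ref{lem:contract}(b), $\|w^\circ\|_\infty\lesssim1$, and $\|\Gamma_{0,i}w^\circ\|_\infty\lesssim\varrho^i$ during the first sweep. At the end of that sweep this norm is $\lesssim N^{-2}$, and by \eqref{eq:point} it stays bounded afterwards. The deterministic term is thus bounded by a constant $B_0$ that does not involve $B$. We set $B=B_0+1$.

\medskip
\noindent\textbf{Part 2}: we bound the noise terms. If step $i'$ lies in a sweep $\ell\le L$, then $\Gamma_{i',i}\xi_{i'}\in\W_L$. By \eqref{eq:inverse}, its value at a point is $\langle\xi_{i'},u\rangle$ with $\|u\|^2\lesssim LD$. If step $i'$ lies in the first sweep, \eqref{eq:point} shows that this value is a term of the same kind plus a value of $\T_{L+1}^j\xi_{i'}$ for some $j$. The latter is $\lesssim\|\xi_{i'}\|_\infty$ by Lemma \ref{lem:contract}(b).

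On $\W_{L+1}$, the supremum norm is equivalent to the maximum over a fixed set of $O(kK)=O(N^2)$ points. There are $O(L^2)$ steps. By Lemma \ref{lem:noise} and a union bound, with probability $1-O(N^{-1})$ we have, for all $i$,
\[
\sum_{i'\le i}\|\Gamma_{i',i}\xi_{i'}\|_\infty\lesssim L^2L^{-5/2}.
\]
For large $N$ this sum is at most $1$, and no truncation occurs.

\subsubsection{Risk analysis for $\widehat\psi_n-\psi$}

Let $\widetilde w$ be the last term of \eqref{eq:linear}. The final average has conditional mean $\Psi(\bar w)$ and conditional variance $\lesssim1/N$. Since $|\widehat\psi_n-\psi|\le1$, the previous section gives
\[
\E(\widehat\psi_n-\psi)^2\lesssim N^{-1}+\E(\Psi(\widetilde w)-\psi)^2 .
\]
We insert \eqref{eq:linear} in \eqref{eq:dual}. Because $\A(\Id-\G_\ell)e$ is orthogonal to $\W_\ell$, we have for every $e$
\begin{equation}\label{eq:orth}
|\langle\A(\Id-\G_\ell)e,u^*\rangle|\lesssim\dist(e,\W_\ell)\,d_\ell .
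\end{equation}

\noindent\textbf{Part 1}: we bound the bias. By Lemma \ref{lem:contract}(c), the composition of all steps is within $N^{-2}$ of $\Id-\G_{L+1}$. From \eqref{eq:orth} and \eqref{eq:dtop},
\begin{equation}\label{eq:bias}
|\E\Psi(\widetilde w)-\psi|\lesssim K^{-s}+N^{-1/2}.
\end{equation}

\noindent\textbf{Part 2}: we bound the variance. The noise $\xi$ of step $j$ of sweep $\ell$ lies in $\W_\ell$, so the rest of that sweep contracts it by $\varrho^{J-j}$. If $\ell\ge1$, the later sweeps then apply $\Id-\G_{\ell-1}$, up to an operator of norm at most $N^{-2}$. By \eqref{eq:orth}, its contribution to $\Psi(\widetilde w)$ is $\langle\xi,u\rangle$ for a deterministic $u$ with
\[
\|u\|\lesssim\varrho^{J-j}(d_{\ell-1}+N^{-2}),\qquad d_{-1}:=1 .
\]
These contributions are uncorrelated, and $\sum_j(J-j+1)^2\varrho^{2(J-j)}\lesssim1$. Hence \eqref{eq:var} yields
\begin{equation}\label{eq:Sigma}
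\operatorname{Var}\Psi(\widetilde w)\lesssim\frac{1+\Sigma}N,\qquad\Sigma=\sum_{\ell=0}^{L+1}(\ell+1)^2v_\ell\,d_{\ell-1}^2 .
\end{equation}
It remains to apply \eqref{eq:dl}.

In the full variant with $s>1$, we have $s_1>1/2$ and $d_\ell^2\lesssim K_\ell^{-2s_1}+1/D$. Therefore
\[
\Sigma\lesssim\sum_{\ell\ge0}(\ell+1)^2K_\ell^{1-2s_1}+L^5\big(K^{1-2s_1}+K/D\big)\lesssim1,
\]
and also $K^{-2s}\lesssim1/N$.

In the full variant with $s\le1$, the inequality $K_\ell\le D$ gives $K_\ell d_\ell^2\lesssim L\max(1,K^{1-2s_1})$. As $s_2\le1/2$, the variance is
\[
\lesssim L^6\max\big(N^{-1},N^{-1/2-s_1}\big)\le L^6N^{-s},
\]
while $K^{-2s}\lesssim L^{28}N^{-s}$.

In the outcome variant, $d_\ell^2\lesssim K_\ell^{-2s_1}+LD^{-\min(1,2s_1)}$, so $\Sigma\lesssim1$ for every $s$. Here $K^{-2s}\asymp L^{28s}N^{-2s}$, which is $\lesssim N^{-1}$ if $s>1/2$ and $\lesssim L^{14}N^{-2s}$ otherwise. With \eqref{eq:bias} and \eqref{eq:Sigma}, this proves the four bounds.\hfill\qed

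\subsection{Proof of Theorem \ref{th:lower}}

\noindent\textbf{Part 1}: we construct a sub-model. In the rest of the paper, $K=h^{-p}$ is the number of cubes of side $h$ in a partition of $[0,1]^p$, with $1/h$ an integer to be chosen. Fix a non-zero smooth function $\varphi$ with compact support in $(0,\frac12)\times(0,1)^{p-1}$, such that $|\varphi|\le1$ and $\int\varphi=0$. Let $\chi=1$ on $\{x_1<\frac12\}$ and $\chi=-1$ elsewhere. Denote by $\varphi_j,\chi_j$ their copies on the $j$-th cube, obtained by an affine change of variable.

Let $\kappa\le1/4$ be a small constant. Given $G_j\in[0,\kappa]$ and $\sigma_j,\sigma'_j\in[-1,1]$, define on the $j$-th cube
\[
f=1+G_j\chi_j,\qquad\pi_C=\kappa\big(1+h^{\beta_C}\sigma_j\varphi_j\big),\qquad
\pi_T=\kappa\Big(1+\frac{h^{\beta_T}\sigma'_j\varphi_j}{1-\pi_C}\Big).
\]
Given $X=x$, the time $C$ is uniform on $[0,\frac12]$ with probability $\pi_C(x)$. Independently, $T$ is uniform on $[\frac12,1]$ with probability $\pi_T(x)$. Otherwise each of them equals $1$ plus a standard exponential variable. On $[0,1]$ the hazards are
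\[
\lambda_C=\frac{2\pi_C}{1-2t\pi_C}\ind_{\{t\le1/2\}},\qquad
\lambda_T=\frac{2\pi_T}{1-(2t-1)\pi_T}\ind_{\{t>1/2\}} .
\]
In the rescaled variable of its cube, $\varphi_j/(1-\pi_C)$ has compact support and bounded derivatives of each order. Hence $\|\pi_C\|_{\beta_C}+\|\pi_T\|_{\beta_T}\lesssim\kappa$ uniformly in $h$. For small $\kappa$, all these laws therefore belong to $\mathcal P$.

A record is of one of three types: censored before time $1$, failed before time $1$, or still at risk at time $1$. The corresponding sub-densities of $X$ on the $j$-th cube are
\begin{equation}\label{eq:types}
f\pi_C,\qquad\kappa f(1-\pi_C)+\kappa h^{\beta_T}\sigma'_jf\varphi_j,\qquad
(1-\kappa)f(1-\pi_C)-\kappa h^{\beta_T}\sigma'_jf\varphi_j .
\end{equation}
Since $f\varphi_j=(1+G_j)\varphi_j$, they are affine functions of
\[
\vartheta^{(j)}=\big(G_j,\ (1+G_j)\sigma_j,\ (1+G_j)\sigma'_j\big).
\]
The three directions are constant multiples of $\chi_j$, $h^{\beta_C}\varphi_j$ and $h^{\beta_T}\varphi_j$, and each integrates to zero. The types thus have the fixed probabilities $\kappa$, $\kappa(1-\kappa)$ and $(1-\kappa)^2$. Given the type, $(Y,\delta)$ is independent of $X$ and has a fixed law.

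It follows that the law of the outcomes $(Y_i,\delta_i)$ is free of the parameters. When $X\in S$, we reveal the outcomes to the statistician and condition on them. By \eqref{eq:factor}, Lemma \ref{lem:taylor} then applies to $\vartheta^{(j)}$, the other cubes being held fixed, with
\begin{equation}\label{eq:eps}
\epsilon_0\asymp1/K,\qquad\epsilon_1\asymp h^{\beta_C}/K,\qquad\epsilon_2\asymp h^{\beta_T}/K .
\end{equation}
Finally, $\psi=1-\int f\pi_T$. Using $\int\varphi=0$ and $h^{\beta_T+\beta_C}=K^{-s}$, we obtain
\begin{equation}\label{eq:psi}
\psi=1-\kappa-K^{-s}\,\frac1K\sum_{j=1}^K(1+G_j)\sigma_j\sigma'_j\,\iota(\sigma_j),\qquad
\iota(\sigma)=\frac{\kappa^2}{1-\kappa}\int\frac{\varphi^2}{1-\kappa-\kappa h^{\beta_C}\sigma\varphi}\asymp1 .
\end{equation}

\medskip
\noindent\textbf{Part 2}: we define two priors. Let $r\ge2$ be an integer and $m=r-2$. If $m=0$, let $\nu$ be the unit mass at $0$. Otherwise, let $\nu$ be the signed measure of total variation $1$ whose masses at the points $y_i=\kappa i/m$, $0\le i\le m$, are a positive multiple of
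\[
(-1)^i\binom mi(1+y_i)^{-2}.
\]
A finite difference of order $m$ annihilates polynomials of lower degree. Hence $\int(1+G)^2P(G)\,\nu(dG)=0$ whenever $\deg P\le r-3$. The identity
\[
\sum_{i=0}^m(-1)^i\binom mi\frac1{1+y_i}=\frac{m!\,(\kappa/m)^m}{\prod_i(1+y_i)}
\]
shows that $\gamma:=\int(1+G)\,\nu(dG)\ge(\kappa/4e)^{m}$.

Let $\nu_\pm$ be the probability laws $\frac14(|\nu|\pm\sigma\sigma'\nu)(dG)$ for $(G,\sigma,\sigma')\in[0,\kappa]\times\{-1,1\}^2$. The monomial $\vartheta_0^{j_0}\vartheta_1^{j_1}\vartheta_2^{j_2}$ has the same mean under $\nu_+$ and $\nu_-$ unless $j_1$ and $j_2$ are both odd. In that case it equals $\sigma\sigma'(1+G)^2$ times a polynomial in $G$ of degree $j_0+j_1+j_2-2$. Therefore
\begin{equation}\label{eq:match}
\text{the two means can differ only if }j_1\ge1,\ j_2\ge1\text{ and }j_0+j_1+j_2\ge r .
\end{equation}

Draw the parameters of the cubes independently, all from $\nu_+$ or all from $\nu_-$. By \eqref{eq:psi}, the two prior means of $\psi$ are separated by a gap $\gtrsim\gamma K^{-s}$, and the prior variances are $\lesssim K^{-2s-1}$. Suppose that $K\gamma^2$ is large. By Chebyshev's inequality, $\psi$ is then within a quarter of the gap from its mean with probability at least $7/8$ under each prior.

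Let $\mathrm{TV}$ be the total variation distance between the two mixture laws of the observations, and suppose that $\mathrm{TV}\le1/4$. The two error probabilities of any test sum to at least $3/4$. Apply this to the test that selects the prior mean closer to an estimator. Under one of the priors, the estimator misses $\psi$ by at least a quarter of the gap with probability at least $1/4$. In summary,
\begin{equation}\label{eq:fuzzy}
K\gamma^2\text{ large and }\mathrm{TV}\le1/4\quad\Longrightarrow\quad\text{minimax risk}\gtrsim\gamma^2K^{-2s}.
\end{equation}

\medskip
\noindent\textbf{Part 3}: let $X\in S$. We pass from one prior to the other by changing one cube at a time. For each change, we condition on the outcomes and on the other cubes, and expand the likelihood ratio by Lemma \ref{lem:taylor}. There are at most $3^d$ monomials of degree $d$, and each is bounded by $2^d$. By \eqref{eq:eps} and \eqref{eq:match}, there is a constant $c_2$ such that
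\begin{equation}\label{eq:tv}
\mathrm{TV}\le K\sqrt e\,K^{-s}\sum_{d\ge r}\Big(\frac{c_2\sqrt N}K\Big)^d\le4K^{1-s}\Big(\frac{c_2\sqrt N}K\Big)^r,
\qquad\text{provided }K\ge2c_2\sqrt N .
\end{equation}
Take $r=\lceil\sqrt{\log N}\rceil+2$ and the smallest admissible $K\ge c_2\sqrt Ne^{\sqrt{\log N}}$. Then $\mathrm{TV}\le4K/N\to0$. Also $\gamma\ge e^{-O(\sqrt{\log N})}$, so $K\gamma^2\to\infty$. By \eqref{eq:fuzzy}, the risk is $\gtrsim N^{-s}e^{-c\sqrt{\log N}}$.

If $s\le1$, take instead $r=2$, for which $f\equiv1$ and $\gamma=1$. Let $K$ be a large constant multiple of $N^{1/(1+s)}$, rounded up to an admissible value. Then \eqref{eq:tv} and \eqref{eq:fuzzy} give the bound $N^{-2s/(1+s)}$.

For the bound $N^{-1}$, take $K=1$, $G_1=0$, $\sigma_1=1$ and $\sigma'_1=\pm c_3/\sqrt N$. By \eqref{eq:psi}, the two values of $\psi$ differ by $\asymp c_3/\sqrt N$. Lemma \ref{lem:taylor}, applied around $\sigma'_1=0$, gives $\mathrm{TV}\lesssim c_3$ for small $c_3$. Le Cam's two-point method \cite[Chapter 2]{Tsy09} completes the proof of (i).

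\medskip
\noindent\textbf{Part 4}: for (ii), we give the raw records to the statistician. Every cube has probability exactly $1/K$. Given the cube of each record, both mixtures are products over the cubes. By \eqref{eq:types}, the joint density of $d$ records in one cube is a polynomial of degree at most $d$ in $\vartheta^{(j)}$. By \eqref{eq:match}, the two conditional mixtures coincide unless some cube contains at least $r$ records. Hence
\[
\mathrm{TV}\le K(n/K)^r .
\]
With $r=\lceil\sqrt{\log n}\rceil+2$ and the smallest admissible $K\ge ne^{2\sqrt{\log n}}$, this is at most $K/n^2\to0$. Then \eqref{eq:fuzzy} gives the bound $n^{-2s}e^{-c\sqrt{\log n}}$. The bound $n^{-1}$ follows from the two-point family above with $\sigma'_1=\pm c_3/\sqrt n$, for which the Kullback--Leibler divergence between the samples is $\lesssim c_3^2$.\hfill\qed

\subsection{Proof of Theorem \ref{th:nonint}}

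We use the same sub-model with all $G_j=0$. For $\varepsilon\in\{-1,1\}^K$, define two laws $P_{\varepsilon,\pm}$ by
\[
(\sigma_j,\sigma'_j)=(\varepsilon_j,\pm\varepsilon_j)\ \text{ if }\beta_T\ge\beta_C,\qquad
(\sigma_j,\sigma'_j)=(\pm\varepsilon_j,\varepsilon_j)\ \text{ otherwise}.
\]
By \eqref{eq:psi}, their values of $\psi$ differ by $\gtrsim K^{-s}$ for every $\varepsilon$. By \eqref{eq:types}, the two densities of $X$ given the type differ by a bounded multiple of $K^{-s_1}\sum_j\varepsilon_j\varphi_j$.

Condition on the outcomes and on the shared seed. Without interaction, the $Z_i$ are independent. Given $X_i=x$, the output $Z_i$ has a density $q_i(\cdot,x)\in[e^{-\alpha},e^\alpha]$ with respect to a probability $Q_i^0$ that does not depend on $\varepsilon$. Bounding each Kullback--Leibler divergence by the $\chi^2$ divergence, we find that the conditional divergence between the two laws of $Z$ is
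\[
\lesssim K^{-2s_1}\sum_{i=1}^n\int\Big(\sum_j\varepsilon_j\int q_i(z,x)\varphi_j(x)\,dx\Big)^2Q_i^0(dz).
\]
Since $\int\varphi_j=0$, each inner integral is $\lesssim\alpha/K$ in absolute value. Averaging over uniform $\varepsilon$, the outcomes and the seed thus gives a bound $\lesssim NK^{-1-2s_1}$. Take for $K$ a large constant multiple of $N^{1/(1+2s_1)}$, rounded up to an admissible value. Then the divergence is at most $1/8$ for some $\varepsilon$. Pinsker's inequality and Le Cam's method give a risk $\gtrsim K^{-2s}\asymp N^{-2s/(1+2s_1)}$.\hfill\qed

\end{document}
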